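# ADJOINT CRITERIA FOR LIPSCHITZIAN STABILITY OF FAMILIES OF SOLUTIONS TO GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask when the pseudo-Lipschitzian estimate for a finite-dimensional generalized equation holds for continuous $k$-parameter families of solutions, and call this property $k$-stability. We introduce an increasing sequence of normal cones and coderivatives that begins with the limiting ones. If the graph of the multivalued term is locally a neighborhood retract, then a linear generalized equation is $k$-stable exactly when its $k$th adjoint equation has only the trivial solution. Suppose further that this graph is a Lipschitzian manifold whose dimension exceeds the number of equations by $d\ge0$. For $d=0$, which covers variational inequalities over all closed convex sets, $1$-stability is strong regularity. This gives an adjoint characterization of strong regularity with no semidefiniteness assumption. For every $d$, stability of order $d+1$ implies stability of all orders. For semialgebraic data, the least order with this property is $d+1$ if $d=0,1,3,7$, and $d$ otherwise.

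## 1. INTRODUCTION

We study the *generalized equation*

$$(1.1)\quad 0\in f(p,z)+Q(z),$$

where $f:\mathbb R^{m_0}\times\mathbb R^n\to\mathbb R^m$ is continuous and $Q:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. Its set of solutions is denoted by $\Sigma(p)$. The basic model is the linear equation

$$(1.2)\quad 0\in Az+p+Q(z).$$

Let $\bar z$ solve (1.2) for $\bar p$, and put $\bar v=-A\bar z-\bar p$. Mordukhovich [26, Theorem 4.1] proved that the solution map of (1.2) is pseudo-Lipschitzian around $(\bar p,\bar z)$ if and only if the *adjoint generalized equation*

$$(1.3)\quad 0\in A^*y^*+D^*Q(\bar z,\bar v)(y^*)$$

has only the solution $y^*=0$.

The pseudo-Lipschitzian property corrects solutions one at a time. When the data depend on time or on a spatial variable, a continuous function $z(t)$ has to be corrected, and the individual corrections need not fit together. Related gaps appear twice in [26]. In Remark 4.12 there, Lipschitzian stability and the existence of selections are seen to be different matters. In §7 there, monotonicity is imposed in order to extract a single-valued branch from (1.3). This suggests the following question: *which adjoint equation governs the stability of continuous families of solutions?*

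Let $I=[0,1]$. We call a multifunction $\Gamma$ *$k$-stable* around $(\bar p,\bar z)\in\operatorname{gph}\Gamma$, with modulus $l$, if there are neighborhoods $U$ of $\bar p$ and $V$ of $\bar z$ with the following property. For all continuous $p,p':I^k\to U$ and $z:I^k\to V$ with $z(t)\in\Gamma(p(t))$, there is a continuous $z'$ such that

$$(1.4)\quad z'(t)\in\Gamma(p'(t))\quad\text{for all }t\in I^k,\qquad \max|z'-z|\le l\max|p'-p|.$$

This is the pseudo-Lipschitzian property in the space of continuous functions on $I^k$. For $k=0$ it is the usual one, and it becomes stronger as $k$ grows.

We construct coderivatives $D^*=D_0^*\subset D_1^*\subset\cdots$ and prove three main results. The first assumes that $\operatorname{gph}Q$ is a neighborhood retract near $(\bar z,\bar v)$. It says that the solution map of (1.2) is $k$-stable if and only if (1.3), with $D_k^*$ in place of $D^*$, has only the trivial solution (Theorem 4.1 and Corollary 4.2). The new coderivatives obey a sum rule in which the indices add.

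The second result assumes that $\operatorname{gph}Q$ is a Lipschitzian manifold of dimension $m$, as it is for every maximal monotone $Q$. Then the adjoint equation with $D_1^*$ characterizes Robinson's strong regularity [29] for every matrix $A$ (Theorem 5.1).

The third result concerns Lipschitzian manifolds of dimension $m+d$, where one expects $d$-dimensional solution sets. Here $(d+1)$-stability implies $k$-stability for all $k$ (Theorem 6.2). For semialgebraic data we determine the least order with this property (Corollary 6.7):

$$(1.5)\quad k(d)=\begin{cases}d+1&\text{if }d\in\{0,1,3,7\},\\ d&\text{otherwise.}\end{cases}$$

The exceptional values come from the Hopf maps, and the absence of others rests on Adams's theorem [1]. In particular, the gap between the pseudo-Lipschitzian property and strong regularity is the first of four exceptional cases.

Let us compare these results with earlier work. The ordinary adjoint equation is known to characterize strong regularity under monotonicity [26], for variational inequalities over polyhedra [9], and, by a recent theorem of Ma and Sun [22], over $C^2$-cone reducible sets. It does not do so over general semialgebraic convex sets [22, §5]. For definable prox-regular subdifferentials, Ouyang and Milzarek [28] close the gap with a condition on an Euler characteristic. The general exact criteria are primal ones, based on two-point difference quotients; see [20] and [31, Theorem 9.54]. Further sufficient conditions are given in [11, 14]. Selections of pseudo-Lipschitzian maps with convex values are studied in [7], and the passage from pointwise regularity to regularity in function spaces in [4]. We know of no earlier pointbased characterization of (1.4) for general nonconvex graphs.

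Several ideas are borrowed from other fields. Our normal cones are homotopical analogues of the truncated microsupports of Kashiwara, Monteiro Fernandes, and Schapira [17], whose lowest member is also the limiting normal cone. Lemma 2.1 is modeled on the noncharacteristic deformation lemma of [18]. Jubin [16] studied microsupports of Lipschitzian graphs. No sheaf theory is used below. Ascent of whole families is the idea behind the weak slope [6, 13, 19], and Katriel [19] used mountain passes to prove injectivity. Construction over skeleta goes back to Michael's selection theory [23]. The last step of Theorem 6.3 follows the classical analysis of singular fiberings by spheres [5, 32].

Section 2 introduces the normal cones and characterizes them by an ascent principle. Section 3 develops their calculus. Section 4 contains the stability criteria, §5 treats strong regularity, and §6 proves (1.5).

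All *maps* are continuous. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball, and $A^*$ for the transpose. A *polyhedron* is the space of a locally finite simplicial complex. Open subsets of polyhedra are polyhedra, and every open cover of a polyhedron is refined by the simplices of some triangulation. A space is $(-1)$-connected if it is nonempty.

## 2. NORMAL CONES AND CODERIVATIVES OF INDEX $k$

Let $x\in\Omega\subset\mathbb R^\nu$ and $k\ge0$. A set $G\subset\Omega$ is *locally $(k-1)$-connected at $x$* if for every $\varepsilon>0$ there is $\delta>0$ such that, for $j=0,\dots,k$, every map $\partial I^j\to G\cap B(x,\delta)$ extends to a map $I^j\to G\cap B(x,\varepsilon)$. The point $x$ need not belong to $G$. For $j=0$ the requirement is that $x\in\operatorname{cl}G$.

Denote by $\widehat N_k(x|\Omega)$ the cone of all gradients $\nabla\psi(x)$ of $C^1$ functions $\psi$ for which the set

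$$(2.1)\quad \{\omega\in\Omega:\psi(\omega)>\psi(x)\}$$

is *not* locally $(k-1)$-connected at $x$. The *normal cone* and the *coderivative of index $k$* are

$$(2.2)\quad N_k(\bar x|\Omega):=\limsup_{x\to\bar x,\ x\in\Omega}\widehat N_k(x|\Omega),$$

$$(2.3)\quad D_k^*Q(\bar z,\bar v)(y^*):=\{z^*:(z^*,-y^*)\in N_k((\bar z,\bar v)|\operatorname{gph}Q)\}.$$

The cones (2.2) are closed and increase with $k$. For $k=0$ the condition on (2.1) means that $x$ is a local maximizer of $\psi$ on $\Omega$. Thus $\widehat N_0$ is the Fréchet normal cone [31, Theorem 6.11], and $N_0$ and $D_0^*$ are the constructions of [26]. For $k=1$ we add the points at which (2.1) falls apart locally, that is, the mountain passes.

We use the following assumption on $\Omega$ at $\bar x\in\Omega$.

**(R)** There are an open neighborhood $O$ of $\bar x$ and a map $\rho:O\to\Omega$ with $\rho(x)=x$ for $x\in\Omega\cap O$.

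It implies that $\Omega\cap O$ is closed in $O$. It holds for closed convex sets, closed semialgebraic sets, graphs of continuous functions, and Lipschitzian manifolds. It is preserved by products and by homeomorphisms of the ambient space. In particular, it passes from $\operatorname{gph}Q$ to $\operatorname{gph}(b+Q)$ for continuous $b$.

**Lemma 2.1.** *Assume (R). Let $W$ be an open ball with closure in $O$. Let $\psi$ and $\beta\ge0$ be $C^1$ functions, where $\beta$ has compact support $S\subset W$. Put $\psi_\tau=\psi+\tau\beta$ and $G_\tau=\{x\in\Omega\cap W:\psi_\tau(x)>0\}$. Suppose that*

$$\nabla\psi_\tau(x)\notin\widehat N_k(x|\Omega)\quad\text{for all }x\in\Omega\cap S,\ \tau\in I.$$

*Let $V$ be a relatively open subset of $\Omega$ containing $G_1$ and $\{x\in\Omega\cap S:\psi_1(x)\ge0\}$. Then, for $j\le k$, every map of pairs $(I^j,\partial I^j)\to(G_1,G_0)$ is homotopic in $V$, with fixed boundary values, to a map into $G_0$.*

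*Proof.* Let $T$ be the set of $\tau\in I$ for which the given map can be so deformed into $G_\tau$. Then $1\in T$. By compactness of $I^j$, every positive element of $T$ has a smaller element of $T$ below it. It therefore suffices to prove that $\tau:=\inf T$ belongs to $T$.

Put $G=G_\tau$ and $Z=\{x\in\Omega\cap S:\psi_\tau(x)=0\}$. The set $Z$ is compact and lies in $V$. The set $G$ is locally $(k-1)$-connected at each point of $Z$, and by compactness uniformly so. Choose $\varepsilon>0$ such that $B(x,\varepsilon)\subset O$ and $\rho(B(x,\varepsilon))\subset V$ for all $x\in Z$. Starting from $\varepsilon_k=\varepsilon$, choose $\varepsilon_{k-1},\dots,\varepsilon_{-1}=:\delta>0$ with $5\varepsilon_{i-1}\le\varepsilon_i$ such that, for $x\in Z$, every map $\partial I^i\to G\cap B(x,5\varepsilon_{i-1})$ extends to a map $I^i\to G\cap B(x,\varepsilon_i)$.

If $\tau'\in T$ is close enough to $\tau$, then every point of $G_{\tau'}\setminus G$ is at distance less than $\delta$ from $Z$. Let $\sigma:I^j\to G_{\tau'}$ be the corresponding deformed map. Triangulate $I^j$ so that the image of each simplex has diameter less than $\delta$. Call a simplex *good* if $\sigma$ maps it into $G$. The good simplices form a subcomplex containing $\partial I^j$. For every other simplex $\Delta$ choose $x_\Delta\in Z$ with $\sigma(\Delta)\subset B(x_\Delta,2\delta)$.

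Put $\sigma'=\sigma$ on the good simplices. On each remaining $i$-simplex $\Delta$ we define $\sigma'$, by induction on $i$, with values in $G\cap B(x_\Delta,\varepsilon_i)$. This is possible because $\sigma'(\partial\Delta)$ already lies in

$$G\cap B(x_\Delta,\varepsilon_{i-1}+4\delta)\subset G\cap B(x_\Delta,5\varepsilon_{i-1}).$$

The homotopy $\rho((1-\lambda)\sigma+\lambda\sigma')$, $\lambda\in I$, stays in $V$ and is stationary on the good simplices. Hence $\tau\in T$. $\square$

The next theorem turns the qualitative condition defining $\widehat N_k$ into a uniform linear estimate.

**Theorem 2.2 (ascent principle).** *Assume (R). Let $C\subset\mathbb R^\nu$ be compact, and let $0<c<\operatorname{dist}(C,N_k(\bar x|\Omega))$. There is $\delta>0$ with the following property. For every polyhedron $P$ with $\dim P\le k$, all maps*

$$\gamma:P\to\Omega\cap B(\bar x,\delta),\qquad v:P\to C,\qquad s:P\to(0,\delta],$$

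*and every $\varepsilon>0$, there is a homotopy $H_\lambda:P\to\Omega$, $\lambda\in I$, with $H_0=\gamma$ such that, pointwise on $P$,*

$$(2.4)\quad |H_\lambda-\gamma|\le s,\qquad \langle v,H_\lambda-\gamma\rangle\ge-\varepsilon s,\qquad\langle v,H_1-\gamma\rangle\ge cs.$$

*Proof.* Take $c<c_1<c_2<\operatorname{dist}(C,N_k(\bar x|\Omega))$. By (2.2) there is $\delta>0$ such that $B(\bar x,3\delta)\subset O$ and $\widehat N_k(x|\Omega)$ misses the closed $c_2$-neighborhood of $C$ for all $x\in\Omega\cap B(\bar x,3\delta)$. Fix $R\in(c_1/c_2,1)$ and a smooth function $\beta$ with compact support in $B(0,R)$ such that

$$0\le\beta\le c_1=\beta(0),\qquad|\nabla\beta|\le c_2.$$

For $t\in P$ write $u=(x-\gamma(t))/s(t)$, and define

$$E(t,a)=\{x\in\Omega:|u|<R+a,\ \langle v(t),u\rangle+\beta(u)>c_1-a\},$$

$$T(t,a)=\{x\in\Omega:|u|<R+a,\ \langle v(t),u\rangle>c_1-a\}.$$

For $0<a<a'\le1-R$, Lemma 2.1 applies with $G_1=E(t,a)$, $G_0=T(t,a)$, and $V=E(t,a')$.

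Choose $\eta>0$ with $(2k+3)\eta\le\min\{1-R,\varepsilon,c_1-c\}$. Triangulate $P$ so finely that, for $t,t'$ in one simplex and $0\le a\le1-R$,

$$(2.5)\quad \gamma(t)\in E(t',\eta),\qquad E(t,a)\subset E(t',a+\eta),\qquad T(t,a)\subset T(t',a+\eta).$$

Select a point $t_\Delta$ in every simplex $\Delta$, and put $a_j=2(j+1)\eta$. By induction on $j$ we construct $H$ on $\Delta\times I$, for each $j$-simplex $\Delta$, so that

$$H(\Delta\times I)\subset E(t_\Delta,a_j),\qquad H(\Delta\times\{1\})\subset T(t_\Delta,a_j).$$

At the $j$th step, $H$ is already defined on the $j$-cell $(\Delta\times\{0\})\cup(\partial\Delta\times I)$, whose boundary is $\partial\Delta\times\{1\}$. By (2.5), it maps this cell into $E(t_\Delta,a_j-\eta)$ and its boundary into $T(t_\Delta,a_j-\eta)$. The homotopy given by Lemma 2.1 provides the required extension to $\Delta\times I$.

One more application of (2.5) gives $H_\lambda(t)\in E(t,a_k+\eta)$ and $H_1(t)\in T(t,a_k+\eta)$ for every $t$. These inclusions imply (2.4). $\square$

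We say that $v$ *admits $k$-ascent* on $\Omega$ at $\bar x$ if there are $c,\delta>0$ such that, for every map $\gamma:I^k\to\Omega\cap B(\bar x,\delta)$ and every $s\in(0,\delta]$, some map $\gamma':I^k\to\Omega$ satisfies

$$(2.6)\quad |\gamma'-\gamma|\le s,\qquad\langle v,\gamma'-\gamma\rangle\ge cs.$$

Replacing the first bound by a constant multiple of $s$ gives the same notion. Also, $k$-ascent implies $j$-ascent for $j\le k$.

**Proposition 2.3.** *Under (R), one has $v\notin N_k(\bar x|\Omega)$ if and only if $v$ admits $k$-ascent at $\bar x$.*

*Proof.* Necessity is contained in Theorem 2.2. For sufficiency, let $x\in\Omega\cap O\cap B(\bar x,\delta)$, and let $\psi$ be a $C^1$ function with $\psi(x)=0$ and $|\nabla\psi(x)-v|<c/2$. We must show that $G=\Omega\cap\{\psi>0\}$ is locally $(k-1)$-connected at $x$.

Let $\varepsilon$ be so small that the closure of $B(x,\varepsilon)$ lies in $O\cap B(\bar x,\delta)$ and $|\nabla\psi-v|\le c/2$ there. Put $M=|v|+c$. Choose $r>0$ with $(2+2M/c)r<\varepsilon/2$, and $\delta'\in(0,r)$ with $\rho(B(x,\delta'))\subset B(x,r)$.

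Let $\sigma:\partial I^j\to G\cap B(x,\delta')$ be a map, where $j\le k$. Extending it into the ball and applying $\rho$, we obtain an extension $\gamma_0:I^j\to\Omega\cap B(x,r)$. Note that $\psi\circ\gamma_0>-Mr$. Apply (2.6) repeatedly with a fixed $s\le r$, obtaining $\gamma_1,\gamma_2,\dots$. Each step increases $\psi$ by at least $cs/2$. After $\lceil2Mr/(cs)\rceil$ steps we reach a map into $G$, without having left $B(x,\varepsilon/2)$.

On $\partial I^j$ all the maps $\gamma_i$ satisfy $\psi\circ\gamma_i\ge\min\psi\circ\sigma>0$. Hence, if $s$ is small enough, the homotopies $\rho((1-\lambda)\gamma_i+\lambda\gamma_{i+1})$, restricted to $\partial I^j$, stay in $G\cap B(x,\varepsilon)$. Together with the last $\gamma_i$ they provide the required extension of $\sigma$. $\square$

## 3. CALCULUS RULES

We omit reference points when they are clear. The symbol $Jb$ denotes Clarke's generalized Jacobian.

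**Proposition 3.1.** (i) *If $\Omega$ is closed and convex, then $N_k=N_0$ for all $k$.*

(ii) *If $b$ is Lipschitz continuous around $\bar z$, then $D_k^*b(\bar z)(y^*)\subset(Jb(\bar z))^*y^*$ for all $k$.*

(iii) *Let $\Omega$ satisfy (R), and let $\Psi$ be a local change of coordinates that is strictly differentiable at $\bar x$ with nonsingular Jacobian. Then*

$$N_k(\bar x|\Omega)=(\nabla\Psi(\bar x))^*N_k(\Psi(\bar x)|\Psi(\Omega)).$$

*In particular, if $\operatorname{gph}Q$ satisfies (R) and $b$ is strictly differentiable at $\bar z$, then*

$$(3.1)\quad D_k^*(b+Q)(y^*)=(\nabla b(\bar z))^*y^*+D_k^*Q(y^*).$$

*Proof.* We use Proposition 2.3.

(i) If $v\notin N_0(\bar x|\Omega)$, then $\langle v,x_0-\bar x\rangle>0$ for some $x_0\in\Omega$. Moving a family along segments toward $x_0$ gives $k$-ascent.

(ii) If $z^*\notin(Jb(\bar z))^*y^*$, separation gives a direction $u$ with $\langle z^*-M^*y^*,u\rangle>0$ for all $M\in Jb(\bar z)$. By the mean value theorem, translation along $u$ increases $\langle z^*,z\rangle-\langle y^*,b(z)\rangle$ at a uniform linear rate near $\bar z$. This gives $k$-ascent of $(z^*,-y^*)$ on $\operatorname{gph}b$.

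(iii) The map $\Psi$ is bi-Lipschitz near $\bar x$, and

$$\Psi(x')-\Psi(x)=\nabla\Psi(\bar x)(x'-x)+o(|x'-x|)\quad\text{as }x,x'\to\bar x.$$

Hence it transfers (2.6) in both directions. Taking $\Psi(z,v)=(z,b(z)+v)$ gives (3.1). $\square$

**Proposition 3.2.** *If $\Omega_1$ and $\Omega_2$ satisfy (R) at $\bar x_1$ and $\bar x_2$, then*

$$N_k((\bar x_1,\bar x_2)|\Omega_1\times\Omega_2)\subset\bigcup_{i+j=k}N_i(\bar x_1|\Omega_1)\times N_j(\bar x_2|\Omega_2).$$

*Proof.* Let $(v_1,v_2)$ lie outside the union. If one component is not a normal of index $k$, ascent in that factor suffices. Otherwise let $a$ be the least index for which $v_1$ is a normal. Then $v_2\notin N_{k-a}$, and so $a\ge1$. Put $i=a-1$ and $j=k-a$. Thus $v_1\notin N_i$, $v_2\notin N_j$, and $i+j=k-1$. Let $c>0$ be smaller than both corresponding distances.

Let a family $\gamma=(\gamma_1,\gamma_2)$ on $I^k$ near $(\bar x_1,\bar x_2)$ and a small $s>0$ be given. Take a fine triangulation of $I^k$. In its barycentric subdivision, let $P_1$ and $P_2$ be the subcomplexes spanned by the barycenters of the simplices of dimension $\le i$ and $>i$, respectively. Their dimensions are $i$ and $j$. Every $t\in I^k$ has the form

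$$t=\lambda_1(t)\pi_1(t)+\lambda_2(t)\pi_2(t),\qquad\lambda_\alpha\ge0,\quad\lambda_1+\lambda_2=1.$$

Here $\lambda_\alpha$ is continuous, and $\pi_\alpha$ is a map from $\{\lambda_\alpha>0\}$ to $P_\alpha$ that keeps each point in its simplex.

For $\alpha=1,2$ let $H^\alpha$ be the homotopy of Theorem 2.2 for $\gamma_\alpha|_{P_\alpha}$, $v_\alpha$, $s$, and $\varepsilon=c/4$. Define

$$\gamma_\alpha'(t)=\begin{cases}\gamma_\alpha(t),&\lambda_\alpha\le1/6,\\ \gamma_\alpha\big(t+(6\lambda_\alpha-1)(\pi_\alpha(t)-t)\big),&1/6\le\lambda_\alpha\le1/3,\\ H^\alpha_{\min\{1,\,6\lambda_\alpha-2\}}(\pi_\alpha(t)),&\lambda_\alpha\ge1/3.\end{cases}$$

At every $t$, one of the numbers $\lambda_\alpha$ is at least $1/2$. Hence, if the triangulation is fine enough, $|\gamma'-\gamma|\le2s$ and $\langle(v_1,v_2),\gamma'-\gamma\rangle\ge cs/2$. Proposition 2.3 completes the proof. $\square$

**Theorem 3.3.** *Let $b$ be Lipschitz continuous around $\bar z$, and let $\operatorname{gph}Q$ satisfy (R) at $(\bar z,\bar v)$. Then*

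$$(3.2)\quad D_k^*(b+Q)(\bar z,b(\bar z)+\bar v)(y^*)\subset\bigcup_{i+j=k}\big[D_i^*b(\bar z)(y^*)+D_j^*Q(\bar z,\bar v)(y^*)\big].$$

*Proof.* Let $z^*$ lie outside the union. Let $\ell$ be a Lipschitz constant of $b$, and put $K=\ell|y^*|+1$. Consider $\Omega=\operatorname{gph}b\times\operatorname{gph}Q$, with points $(u,w,z,v)$. By Proposition 3.2, the compact set

$$C=\{(\xi,-y^*,z^*-\xi,-y^*):|\xi|\le K\}$$

misses the cone $N_k$ of $\Omega$ at the reference point. Let $c$ be as in Theorem 2.2. For small $s>0$ put $\eta=cs/(4K)$ and

$$\theta(u,w,z,v)=\langle z^*,z\rangle-\langle y^*,w+v\rangle-K\sqrt{|u-z|^2+\eta^2}.$$

The gradient of $\theta$ is Lipschitz continuous and takes values in $C$.

A family $(z,b(z)+v)$ on $I^k$ in $\operatorname{gph}(b+Q)$ defines the family $(z,b(z),z,v)$ in $\Omega$. Apply Theorem 2.2 to it $M$ times, with step $s/M$ and with the current value of $\nabla\theta$ as the vector field. For large $M$ we obtain a family $(u',b(u'),z',v')$ within distance $s$ of the initial one, on which $\theta$ is larger by at least $cs/2$.

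Since $|\langle y^*,b(z')-b(u')\rangle|\le K|z'-u'|$, it follows that

$$\langle z^*,z'\rangle-\langle y^*,b(z')+v'\rangle\ge\langle z^*,z\rangle-\langle y^*,b(z)+v\rangle+cs/2-K\eta.$$

The gain is $cs/4$, while $(z,b(z)+v)$ has moved by at most $(2+\ell)s$. Thus $(z^*,-y^*)$ admits $k$-ascent on $\operatorname{gph}(b+Q)$. $\square$

**Example 3.4.** Let $Q$ be the normal-cone operator of $\mathbb R^n_+$. Then $z^*\in D_k^*Q(0,0)(y^*)$ if and only if

$$(3.3)\quad z_i^*y_i^*\ge0\ \text{ for all }i,\qquad\#\{i:z_i^*>0,\ y_i^*>0\}\le k.$$

To see this, parametrize the graph by $z_i=\max\{w_i,0\}$ and $v_i=\min\{w_i,0\}$. The functional $\langle z^*,z\rangle-\langle y^*,v\rangle$ becomes $\sum\phi_i(w_i)$, where $\phi_i$ has slope $z_i^*$ for $w_i>0$ and slope $-y_i^*$ for $w_i<0$.

If $z_i^*y_i^*<0$, then $\phi_i$ is strictly monotone, and translation gives ascent of every order in the $i$th factor. If $z_i^*,y_i^*>0$, then $\phi_i$ is a positive multiple of $|w_i|$ on each half-line, and moving away from zero gives $0$-ascent. Proposition 3.2 now shows that (3.3) is necessary.

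Conversely, assume (3.3), and let $J$ be the set counted there. For each $i$ with $z_i^*y_i^*=0$, move $w_i$ slightly into a half-line on which $\phi_i=0$. Near the resulting point, the set $\{\sum\phi_i>0\}$ projects into $\mathbb R^J\setminus\{0\}$ and contains small spheres of $\mathbb R^J$. It is locally empty if $J=\emptyset$. In either case it is not locally $(\#J-1)$-connected.

Thus the cones $N_k$ pass from the sign conditions of M-stationarity ($k=0$) to those of C-stationarity ($k=n$). The number in (3.3) is the biactive part of the Morse index used in [15].

## 4. LINEAR AND NONSMOOTH GENERALIZED EQUATIONS

For a multifunction $L:\mathbb R^n\rightrightarrows\mathbb R^m$ and $(\bar z,\bar y)\in\operatorname{gph}L$, put

$$\kappa_k:=\sup\{|y^*|:z^*\in D_k^*L(\bar z,\bar y)(y^*),\ |z^*|\le1\}.$$

Since $N_k$ is a closed cone, $\kappa_k$ is finite exactly when $\operatorname{Ker}D_k^*L(\bar z,\bar y)=\{0\}$. The case $k=0$ of the next theorem is Mordukhovich's criterion [25].

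**Theorem 4.1.** *Let $\operatorname{gph}L$ satisfy (R) at $(\bar z,\bar y)$. The following assertions are equivalent:*

(a) *$L^{-1}$ is $k$-stable around $(\bar y,\bar z)$.*

(b) *$\operatorname{Ker}D_k^*L(\bar z,\bar y)=\{0\}$.*

(c) *There are $l>0$ and neighborhoods $U$ of $\bar y$ and $V$ of $\bar z$ such that, for every polyhedron $P$ with $\dim P\le k$ and all maps $y,y':P\to U$ and $z:P\to V$ with $y(t)\in L(z(t))$, some map $z'$ satisfies*

$$(4.1)\quad y'(t)\in L(z'(t)),\qquad|z'(t)-z(t)|\le l\,|y'(t)-y(t)|\quad\text{for all }t\in P.$$

*In both (a) and (c), the infimum of the admissible moduli is $\kappa_k$.*

*Proof.* Clearly (c) implies (a) with the same modulus.

Assume (a) with modulus $l$, and let $|y^*|>l|z^*|$. Given a family $(z,y)$ on $I^k$ in the graph, apply (1.4) with $y'=y-sy^*/|y^*|$. The family moves by at most $(1+l)s$, and its pairing with $(z^*,-y^*)$ increases by at least $(|y^*|-l|z^*|)s$. By Proposition 2.3, $z^*\notin D_k^*L(y^*)$. Hence (b) holds and $\kappa_k\le l$.

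Assume (b), and let $l>\kappa_k$. Choose $\lambda>0$ and $l_1$ with $(\lambda^2+\kappa_k^2)^{1/2}<l_1<l$. Consider

$$\Omega=\{(z,\lambda y):y\in L(z)\}.$$

By Proposition 3.1(iii), its cone $N_k$ lies in $\{(z^*,w^*):\lambda|w^*|\le\kappa_k|z^*|\}$. The distance from the latter cone to $C=\{(0,e):|e|=1\}$ is $\lambda(\lambda^2+\kappa_k^2)^{-1/2}$. We may therefore apply Theorem 2.2 with $c=\lambda/l_1$.

Let $y,y',z$ be as in (c), and put $r=|y'-y|$. On the open subset $\{r>0\}$ of $P$, apply that theorem with $e=(y'-y)/r$ and $s=\eta r$, where $\eta>0$ is a small constant. We obtain a family $(z_1,y_1)$ in $\operatorname{gph}L$ with

$$|z_1-z|\le\eta r,\qquad|y_1-y|\le\eta r/\lambda,\qquad\langle e,y_1-y\rangle\ge\eta r/l_1.$$

It extends continuously to $P$ by the values $(z,y)$ on $\{r=0\}$. If $\eta$ is small enough in terms of $\lambda,l_1,l$, then

$$|y'-y_1|^2\le r^2\big(1-2\eta/l_1+\eta^2/\lambda^2\big)\le r^2(1-\eta/l)^2.$$

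Now iterate. The $i$th residual is at most $(1-\eta/l)^ir$. The total displacement is at most $lr$ in $z$ and at most $lr/\lambda$ in $y$. Hence, for small $U$ and $V$, all iterates remain in the region where Theorem 2.2 applies. They converge uniformly. The graph is locally closed, so the limit satisfies (4.1). $\square$

**Corollary 4.2.** *Let $\operatorname{gph}Q$ satisfy (R) at $(\bar z,\bar v)$. The solution map of (1.2) is $k$-stable around $(\bar p,\bar z)$ if and only if*

$$(4.2)\quad [\,0\in A^*y^*+D_k^*Q(\bar z,\bar v)(y^*)\,]\Rightarrow y^*=0.$$

*Proof.* Apply Theorem 4.1 to $L=A+Q$, and use (3.1). $\square$

**Corollary 4.3.** *Let $\operatorname{gph}L$ satisfy (R) at $(\bar z,\bar y)$, and let $l>\kappa_m$. There is a neighborhood $U$ of $\bar y$ such that, for every $(z_0,y_0)\in\operatorname{gph}L$ close to $(\bar z,\bar y)$, the multifunction $L^{-1}$ has a continuous selection $\sigma$ on $U$ with $|\sigma(y)-z_0|\le l|y-y_0|$.*

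*Proof.* In (4.1) take $P=U$ open, the constant family $(z_0,y_0)$, and $y'(t)=t$. $\square$

We turn to (1.1). Let $\bar z\in\Sigma(\bar p)$, $\bar v=-f(\bar p,\bar z)$, and $b=f(\bar p,\cdot)$. We use the following form of the assumptions in [26, §6].

**(A)** The function $b$ is Lipschitz continuous around $\bar z$, and $f$ is locally Lipschitzian in $p$ uniformly in $z$. For every $\varepsilon>0$ there is a neighborhood of $(\bar p,\bar z)$ on which $g(p,z):=f(p,z)-b(z)$ is $\varepsilon$-Lipschitzian in $z$.

The last requirement says that $b$ is a strong approximation of $f$. It holds if $f$ is strictly differentiable in $z$ or has the form $f(p,z)=b(z)+f_0(p)$.

**Theorem 4.4.** *Assume (A), and let $\operatorname{gph}Q$ satisfy (R) at $(\bar z,\bar v)$. Then $\Sigma$ is $k$-stable around $(\bar p,\bar z)$ provided that, whenever $i+j=k$,*

$$(4.3)\quad [\,0\in D_i^*b(\bar z)(y^*)+D_j^*Q(\bar z,\bar v)(y^*)\,]\Rightarrow y^*=0.$$

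*Proof.* By Theorems 3.3 and 4.1, $L=b+Q$ satisfies (4.1) around $(\bar z,0)$ with some $l$. Equation (1.1) reads $-g(p,z)\in L(z)$. We run the usual iteration (cf. [8]) on families.

Fix $\varepsilon<1/l$, and let $\ell_0$ be the Lipschitz constant of $f$ in $p$. Given $p,p',z$ as in (1.4), put $z_0=z$ and $y_0=-g(p,z_0)$. Define $y_{i+1}=-g(p',z_i)$, and obtain a continuous $z_{i+1}\in L^{-1}(y_{i+1})$ from $z_i$ by (4.1). Then

$$|z_{i+1}-z_i|\le(l\varepsilon)^i\,l\ell_0|p'-p|.$$

For data close to $(\bar p,\bar z)$, all iterates stay in the required neighborhoods and converge uniformly. The limit satisfies (1.4) with modulus $l\ell_0/(1-l\varepsilon)$. $\square$

## 5. STRONG REGULARITY AND VARIATIONAL INEQUALITIES

A set is a *Lipschitzian manifold* of dimension $N$ around a point if it is locally the graph of a Lipschitzian function of $N$ variables, after a change of coordinates that is strictly differentiable at the point with nonsingular Jacobian [26, §3]. Graphs of maximal monotone operators on $\mathbb R^n$ are Lipschitzian manifolds of dimension $n$ [30].

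In the rest of the paper we work in the following setting.

**(M$_d$)** $L=b+Q$ and $\bar y=b(\bar z)+\bar v$, where $b$ is Lipschitz continuous around $\bar z$, and $\operatorname{gph}Q$ is a Lipschitzian manifold of dimension $N=m+d$ around $(\bar z,\bar v)$, with $d\ge0$.

A neighborhood of $(\bar z,\bar y)$ in $\operatorname{gph}L$ is then the image of an open ball $W_0\subset\mathbb R^N$ under a bi-Lipschitz map $w\mapsto(\zeta(w),h(w))$. Let $\bar w$ correspond to $(\bar z,\bar y)$, and let $\ell$ be a Lipschitz constant of $h:W_0\to\mathbb R^m$. Since the chart is bi-Lipschitz, $L^{-1}$ is $k$-stable if and only if $h^{-1}$ is. By Theorem 4.1, this is equivalent to the following property at $\bar w$.

**(P$_k$)** There are $\kappa>0$ and neighborhoods $W$ of $\bar w$ and $U$ of $h(\bar w)$ such that, for every polyhedron $P$ with $\dim P\le k$ and all maps $\gamma:P\to W$ and $q:P\to U$, some map $\gamma'$ satisfies

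$$h\circ\gamma'=q,\qquad|\gamma'-\gamma|\le\kappa|q-h\circ\gamma|\quad\text{pointwise}.$$

We call $\gamma'$ a *correction* of $\gamma$ to $q$. It coincides with $\gamma$ wherever $h\circ\gamma=q$.

We shall also use Eilenberg's inequality [10, 2.10.25]. It implies that

$$(5.1)\quad \mathcal H^d(h^{-1}(q))<\infty\quad\text{for almost all }q\in\mathbb R^m,$$

where $\mathcal H^d$ is Hausdorff measure.

**Theorem 5.1.** *Assume (M$_0$). The following assertions are equivalent:*

(a) *$L^{-1}$ is locally single-valued and Lipschitz continuous around $(\bar y,\bar z)$.*

(b) *$L^{-1}$ is $1$-stable around $(\bar y,\bar z)$.*

(c) *$\operatorname{Ker}D_1^*L(\bar z,\bar y)=\{0\}$.*

*Proof.* Assertion (a) clearly implies (b), and (b) is equivalent to (c) by Theorem 4.1.

Assume (b), and suppose that $h(w_0)=h(w_1)$ for two distinct points close to $\bar w$. By (P$_0$), every $q$ near $h(w_0)$ has two distinct preimages near $w_0$ and $w_1$. By (5.1), we may choose $q$ so that $h^{-1}(q)$ is finite. Correct the segment between the two preimages to the constant $q$. Its endpoints do not move, so we obtain a path in a finite set joining two distinct points. This is impossible.

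Thus $h$ is injective near $\bar w$. Together with the pseudo-Lipschitzian property, this gives (a). $\square$

**Corollary 5.2.** *Let $Q$ be maximal monotone; for instance, let $Q$ be the subdifferential of a closed proper convex function or the normal-cone operator of a closed convex set. Let $f$ be strictly differentiable in $z$ at $(\bar p,\bar z)$. Then $0\in f(\bar p,z)+Q(z)$ is strongly regular at $\bar z$ if and only if*

$$(5.2)\quad [\,0\in(\nabla_zf(\bar p,\bar z))^*y^*+D_1^*Q(\bar z,-f(\bar p,\bar z))(y^*)\,]\Rightarrow y^*=0.$$

*Proof.* Strong regularity is assertion (a) of Theorem 5.1 for the linearized operator. Now use (3.1). $\square$

For maximal monotone $Q$, this removes the semidefiniteness assumption from [26, Corollaries 7.9 and 7.11]. By the example in [22, §5], one cannot replace $D_1^*$ by $D^*$ in (5.2).

**Corollary 5.3.** *Assume (A), and let $\operatorname{gph}Q$ be a Lipschitzian manifold of dimension $m$ around $(\bar z,\bar v)$. Suppose that each of the two adjoint equations*

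$$(5.3)\quad 0\in D_1^*b(\bar z)(y^*)+D^*Q(\bar z,\bar v)(y^*),\qquad0\in D^*b(\bar z)(y^*)+D_1^*Q(\bar z,\bar v)(y^*)$$

*has only the trivial solution. Then $\Sigma$ is locally single-valued and Lipschitz continuous around $(\bar p,\bar z)$.*

*Proof.* Theorem 4.4 shows that $\Sigma$ is pseudo-Lipschitzian. By Theorems 3.3 and 5.1, $(b+Q)^{-1}$ is locally single-valued with some Lipschitz constant $l$. Two nearby solutions $z,z'$ for the same $p$ therefore satisfy

$$|z-z'|\le l|g(p,z)-g(p,z')|\le l\varepsilon|z-z'|.$$

They coincide when $l\varepsilon<1$. $\square$

**Remark 5.4.** Izmailov [14] assumes strong regularity of every linearization with a matrix from $Jb(\bar z)$. In the setting of Corollary 5.3, his condition implies ours, by Theorem 5.1 and Proposition 3.1(ii). When $Q\equiv\{0\}$ and $m=n$, his condition reduces to Clarke's, which is not necessary for Lipschitzian invertibility of $b$. Ours reduces to $\operatorname{Ker}D_1^*b(\bar z)=\{0\}$, which is necessary and sufficient.

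## 6. UNDERDETERMINED SYSTEMS

We keep the notation of §5. The next lemma shows that stability propagates to all orders when typical solution sets can be deformed into polyhedra of low dimension.

**Lemma 6.1.** *Let (P$_k$) hold at $\bar w$, where $k\ge1$. Suppose there are $r_0>0$ and a dense set $D\subset\mathbb R^m$ with the following property. Whenever $q\in D$, $B(w_0,2R)\subset B(\bar w,r_0)$, $\varepsilon>0$, and $Y\subset h^{-1}(q)\cap B(w_0,R)$ is compact, the inclusion of $Y$ into*

$$T=\{w\in B(w_0,2R):|h(w)-q|<\varepsilon\}$$

*is homotopic in $T$ to a composition $\iota\circ\pi$. Here $\pi:Y\to K$ and $\iota:K\to T$ are maps, and $K$ is a compact polyhedron of dimension less than $k$. Then (P$_j$) holds at $\bar w$ for every $j$.*

*Proof.* Let $j>k$, and assume inductively that (P$_{j-1}$) holds with constant $\kappa$. Below, $C$ denotes a constant depending only on $\kappa$ and $\ell$.

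We first prove a filling property. Let $w_0$ be close to $\bar w$, let $0<\varepsilon\le R$ be small, and let $q\in D$. We claim that every map

$$\sigma:\partial I^j\to B(w_0,R)\quad\text{with}\quad|h\circ\sigma-q|\le\varepsilon$$

is null-homotopic in $\{w\in B(w_0,CR):|h(w)-q|\le C\varepsilon\}$.

Correct $\sigma$ to the constant $q$, obtaining $\sigma_1$ with $|\sigma_1-\sigma|\le\kappa\varepsilon$. Join $\sigma$ to $\sigma_1$ by segments. Apply the hypothesis to $Y=\sigma_1(\partial I^j)$, with radius $(1+\kappa)R$. This deforms $\sigma_1$ into $\iota\circ\pi\circ\sigma_1$, so it remains to contract $\iota$.

Fix $y_0\in Y$. The homotopy $(1-\lambda)\iota+\lambda y_0$ is defined on the polyhedron $K\times I$, whose dimension is at most $k$. Correct it to the constant $q$. The corrected homotopy stays within $CR$ of $w_0$, ends at the constant $y_0$, and starts within $\kappa\varepsilon$ of $\iota$. Joining its initial map to $\iota$ by segments proves the claim.

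Now let $\gamma$ be a family on $I^j$ close to $\bar w$, let $e\in\mathbb R^m$ be a unit vector, and let $s>0$ be small. Triangulate $I^j$ so that $\gamma$ varies by at most $\varepsilon$ on each simplex, where $\varepsilon$ is much smaller than $s$. On the $(j-1)$-skeleton, correct $\gamma$ to $h\circ\gamma+se$.

For each $j$-simplex $\Delta$, choose $t\in\Delta$ and $q\in D$ within $\varepsilon$ of $h(\gamma(t))+se$. The corrected map sends $\partial\Delta$ into $B(\gamma(t),(\kappa+2)s)$, and its $h$-values there are within $(\ell+1)\varepsilon$ of $q$. Extend it over $\Delta$ by the claim. The resulting map $\gamma'$ satisfies

$$|\gamma'-\gamma|\le Cs,\qquad|h\circ\gamma'-h\circ\gamma-se|\le C\varepsilon\le s/2.$$

Thus every vector $(0,e)$ admits $j$-ascent on $\operatorname{gph}h$. Proposition 2.3 and Theorem 4.1 give (P$_j$). $\square$

**Theorem 6.2.** *Assume (M$_d$). If $L^{-1}$ is $(d+1)$-stable around $(\bar y,\bar z)$, then it is $k$-stable there for every $k$. In particular, it has continuous selections as in Corollary 4.3.*

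*Proof.* Let $D$ be the set of $q$ satisfying (5.1). For $q\in D$, every compact $Y\subset h^{-1}(q)$ has covering dimension at most $d$, by Szpilrajn's theorem [12, Chapter VII]. Hence $Y$ has arbitrarily fine finite open covers whose nerves $K$ have dimension at most $d$.

Let $\pi:Y\to K$ be given by a partition of unity. Let $\iota$ be affine on simplices and send each vertex to a point of the corresponding member of the cover. For a fine cover, $\iota(K)$ is close to $Y$, and $\iota\circ\pi$ is uniformly close to the inclusion. The linear homotopy then verifies the hypothesis of Lemma 6.1 with $k=d+1$. $\square$

For semialgebraic data, one more order can usually be saved. We shall use Adams's theorem [1] in the following form: for $d\ge1$, a map $S^d\times S^d\to S^d$ of degree one in each variable exists only if $d\in\{1,3,7\}$.

**Theorem 6.3.** *Assume (M$_d$) with semialgebraic $b$ and $Q$, and let $d\notin\{0,1,3,7\}$. If $L^{-1}$ is $d$-stable around $(\bar y,\bar z)$, then it is $k$-stable there for every $k$.*

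*Proof.* We may take $h$ semialgebraic. Indeed, replace the change of coordinates in the definition of a Lipschitzian manifold by its linearization. Near the reference point, this alters the coordinate projection of $\operatorname{gph}Q$ by a map with arbitrarily small Lipschitz constant. The projection therefore remains bi-Lipschitz, and its image is open by invariance of domain. Its inverse is now semialgebraic.

By Hardt's triviality theorem [3, Theorem 9.3.2], there is an open dense semialgebraic set $D\subset\mathbb R^m$ over which $h$ is locally a product. For $q\in D$, the product $h^{-1}(q)\times\mathbb R^m$ is then a manifold of dimension $m+d$. Thus $h^{-1}(q)$, if nonempty, is a polyhedron with the local homology of $\mathbb R^d$. We use two standard properties of such a triangulated homology manifold [27, Chapter 8]. Every $(d-1)$-simplex lies in exactly two $d$-simplices. Any two $d$-simplices in one component are joined by a chain of $d$-simplices in which neighbors share a $(d-1)$-face.

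*Step 1. If (P$_d$) holds at a point $\bar w$ that is not isolated in its fiber, then all the properties (P$_k$) hold there.*

Fix $w_1\ne\bar w$ close to $\bar w$ with $h(w_1)=h(\bar w)$. Choose $r_0>0$ with $(1+\kappa\ell)r_0<|w_1-\bar w|$. Let $w\in B(\bar w,r_0)$ and $q=h(w)$. By (P$_0$), the fiber $h^{-1}(q)$ contains a point within $\kappa\ell r_0$ of $w_1$, hence outside $B(\bar w,r_0)$. By (P$_1$), this point is joined to $w$ by a path in the fiber.

Consequently, if $q\in D$ and $B(w_0,2R)\subset B(\bar w,r_0)$, the homology manifold $h^{-1}(q)\cap B(w_0,2R)$ has no compact component. Triangulate it. Any compact subset $Y$ lies in a finite subcomplex. If this subcomplex contains a $d$-simplex, then one of its $d$-simplices has a free $(d-1)$-face; otherwise it would contain a whole component. Collapsing such simplices one at a time deforms the subcomplex into one of dimension less than $d$. Lemma 6.1 now applies with $k=d$.

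It remains to show that $\bar w$ cannot be isolated in its fiber. Suppose that it is. Note that $d\ge2$.

*Step 2. Near $\bar w$, the typical fibers are homotopy spheres.*

Choose a small ball $B_1$ about $\bar w$ whose closure contains no other preimage of $\bar y$. Choose a ball $B$ about $\bar y$ that misses $h(\partial B_1)$, and put

$$X=B_1\cap h^{-1}(B),\qquad F_q=X\cap h^{-1}(q).$$

The map $h:X\to B$ is proper, and $X$ shrinks to $\bar w$ as $B$ shrinks. For small $B$, property (P$_d$) holds throughout $X$, and this map is open and onto.

Every map $\partial I^j\to F_q$ with $j\le d$ extends into the convex hull of $F_q$. Correcting the extension to $q$ gives an extension into $F_q$, since the correction stays in $B_1$ when $B$ is small. Hence all fibers are $(d-1)$-connected.

For $q\in D\cap B$, the fiber $F_q$ is moreover a compact polyhedral homology $d$-manifold. It is simply connected, hence orientable, so it has the homology of $S^d$. By the theorems of Hurewicz and Whitehead, $F_q$ is homotopy equivalent to $S^d$.

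*Step 3. The union $Z$ of the one-point fibers in $X$ has dimension at most $m-2$.*

The set $Z$ is semialgebraic, and it is closed in $X$ by (P$_0$). The map $h$ is injective on $Z$, and $h(Z)$ misses $D$. Thus $\dim Z=\dim h(Z)\le m-1$.

Suppose that equality holds. Near some point, $h(Z)$ is then a smooth hypersurface. So there is a connected open set $B'\subset B$ for which $B'\setminus h(Z)$ is disconnected. The open set $X'=X\cap h^{-1}(B')$ is connected, because $h$ is open and has connected fibers. Since $\dim Z\le N-2$, the set $X'\setminus Z$ is also connected. But $h$ maps it onto $B'\setminus h(Z)$, a contradiction.

*Step 4. The map $h:X\setminus Z\to B\setminus h(Z)$ is a Serre fibration.*

No point of $X\setminus Z$ is isolated in its fiber, since the fibers are connected. By Step 1, all the properties (P$_k$) hold at these points.

Let $q:I^j\times I\to B\setminus h(Z)$ be a homotopy whose initial map has been lifted. The preimage $X_1\subset X$ of its image is compact. Cover $X_1$ by finitely many balls so small that (P$_{j+1}$) applies on the doubled balls, which lie in $X$.

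There is then $\delta>0$ such that every family $\gamma$ in $X_1$, on a polyhedron of dimension at most $j+1$, can be corrected in $X$ to any $q'$ with $|q'-h\circ\gamma|\le\delta$. To see this, take a partition of unity $\chi_1,\dots,\chi_M$ subordinate to the preimages of the balls under $\gamma$. Correct successively to

$$h\circ\gamma+(\chi_1+\dots+\chi_i)(q'-h\circ\gamma),\qquad i=1,\dots,M.$$

The $i$th correction is made only on $\{\chi_i>0\}$, and it extends continuously by the pointwise estimate. The total displacement is at most $\kappa|q'-h\circ\gamma|$, where $\kappa$ is the largest of the finitely many constants. For small $\delta$, each correction therefore takes place in the corresponding doubled ball.

Divide $I$ into intervals on which $q(t,\cdot)$ varies by at most $\delta$, uniformly in $t$. On each interval in turn, extend the current lift as a constant in the last variable and correct it to $q$. This leaves its initial value unchanged and lifts the homotopy.

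*Step 5. Conclusion.*

For $q\in D$ close to $\bar y$, the fiber $F_q$ lies in a ball contained in $X$. Take a homotopy equivalence $S^d\to F_q$, and extend it to a map of the $(d+1)$-disk into that ball. Since

$$\dim Z+(d+1)\le m+d-1<N,$$

a piecewise linear approximation followed by a small generic translation makes this disk miss $Z$. Hence the inclusion of $F_q$ is null-homotopic in $X\setminus Z$.

We finish by the argument of [32]. Let $\Lambda$ be the loop space of $B\setminus h(Z)$ at $q$. By the exact sequence of the fibration, the connecting map from $\Lambda$ to the homotopy fiber is onto on $\pi_d$. The homotopy fiber is weakly equivalent to $F_q$, hence to $S^d$. Choose a map $S^d\to\Lambda$ that is carried to a generator. Concatenating loops and applying the connecting map gives a map $S^d\times S^d\to S^d$ of degree one in each variable. This contradicts Adams's theorem. $\square$

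To show that these orders are optimal, we compute the order of stability for homogeneous equations.

**Proposition 6.4.** *Let $h:\mathbb R^N\to\mathbb R^m$, $N\ge2$, be positively homogeneous of degree one and smooth away from the origin, with surjective Jacobian there. Then $h^{-1}$ is $k$-stable around $(0,0)$ if and only if the cone*

$$G_y=\{x:\langle y,h(x)\rangle>0\}$$

*is $(k-1)$-connected for every $y\ne0$.*

*Proof.* The function $h$ is Lipschitz continuous. If $G_y$ is not $(k-1)$-connected, then by scaling it is not locally $(k-1)$-connected at $0$. So $(0,y)$ is a normal of index $k$ to $\operatorname{gph}h$, and Theorem 4.1 excludes $k$-stability.

Conversely, let $y\ne0$, and let $G_y$ be $(k-1)$-connected. We show that $(0,y)$ is not a normal of index $k$. At points with $x\ne0$, Proposition 3.1(ii) shows that every element of $\widehat N_k$ has the form $(-(\nabla h(x))^*y',y')$. By homogeneity and surjectivity, these vectors stay away from $(0,y)$. It remains to examine the origin.

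Let $\chi$ be the restriction of $\langle y,h\rangle$ to the unit sphere. By Euler's identity, zero is a regular value of $\chi$. Choose $\varepsilon>0$ such that $|\nabla\chi|\ge\varepsilon$ wherever $|\chi|\le\varepsilon$. Let $\psi$ be a $C^1$ function with $\psi(0,0)=0$ and with $\nabla\psi(0,0)$ sufficiently close to $(0,y)$. For all small $r>0$, the function

$$\phi_r(\theta)=r^{-1}\psi(r\theta,rh(\theta))$$

is within $\varepsilon/2$ of $\chi$ in the $C^1$ norm on the sphere.

Move the points of $\{\chi>-\varepsilon\}$ along the gradient lines of $\chi$ until $\chi\ge\varepsilon$. No $\phi_r$ decreases under this deformation. Performing it on every small sphere retracts $\{x:|x|<r,\ \psi(x,h(x))>0\}$ onto $(0,r)\times\{\chi\ge\varepsilon\}$. The same deformation shows that the latter set is homotopy equivalent to $G_y$. Therefore the set (2.1) is locally $(k-1)$-connected at the origin. $\square$

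**Example 6.5.** Let $d\in\{0,1,3,7\}$. Identify $\mathbb R^{d+1}$ with the real numbers, complex numbers, quaternions, or octonions. Consider the cone over the Hopf map,

$$(6.1)\quad h(u,w)=\frac{(2uw,\ |u|^2-|w|^2)}{(|u|^2+|w|^2)^{1/2}},\qquad h(0,0)=0.$$

It maps $\mathbb R^{2d+2}$ to $\mathbb R^{d+2}$. For a unit vector $y=(\eta,\tau)$, the numerator of $\langle y,h\rangle$ is a quadratic form with matrix

$$\begin{pmatrix}\tau\,\mathrm{Id}&M\\M^*&-\tau\,\mathrm{Id}\end{pmatrix},\qquad M^*M=|\eta|^2\,\mathrm{Id}.$$

This matrix has square $\mathrm{Id}$ and trace zero. In suitable orthogonal coordinates $x=(x_+,x_-)$, with $x_\pm\in\mathbb R^{d+1}$, we thus have

$$\langle y,h(x)\rangle=(|x_+|^2-|x_-|^2)/|x|.$$

This function has no critical points away from the origin, and $G_y=\{|x_+|>|x_-|\}$ is homotopy equivalent to $S^d$. Hence $h^{-1}$ is $d$-stable but not $(d+1)$-stable.

**Example 6.6.** Let $d\ge2$. Define $h:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ by $h(0,0)=0$ and

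$$(6.2)\quad h(u,w)=u-\tau w,\qquad\tau=\frac{2\langle u,w\rangle}{|u|^2+|w|^2}.$$

This map commutes with dilations and with the diagonal action of the orthogonal group. Its Jacobian is therefore surjective wherever $h\ne0$. Its zeros other than the origin have $w\ne0$ and either $u=0$ or $u=\pm w$. At these points $\nabla_uh$ is, respectively, the reflection in $w^\perp$ or the identity. So Proposition 6.4 applies.

By the same symmetries, each $G_y$ is homeomorphic to the product of an open half-space and $F=h^{-1}(e_1)$. Substituting $u=e_1+\tau w$ identifies $F$ with

$$\{(\tau,w):|\tau|<1,\ \tau|w|^2+2w_1=\tau/(1-\tau^2)\}.$$

The function $\tau$ has no critical points on this manifold. Its zero level is the hyperplane $w_1=0$. Every other level is the sphere $|e_1+\tau w|^2=1/(1-\tau^2)$.

Thus a contractible two-sided hypersurface cuts $F$ into two copies of $(0,1)\times S^{d-1}$. It follows that $F$ is homotopy equivalent to $S^{d-1}\vee S^{d-1}$. Hence $h^{-1}$ is $(d-1)$-stable but not $d$-stable.

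Both types of fibers are known in the theory of real isolated singularities. See [24, §11] for the Hopf maps and [2, 21] for bouquets of spheres.

**Corollary 6.7.** *Let $k(d)$ be the least integer $k$ such that, for all $m,n$ and all semialgebraic data satisfying (M$_d$), $k$-stability of $L^{-1}$ implies its stability of every order. Then $k(d)$ is given by (1.5).*

*Proof.* The upper bounds are Theorems 6.2 and 6.3. For the lower bounds, take $Q\equiv\{0\}$ and let $b$ be the map (6.1) or (6.2). Both maps are Lipschitzian and semialgebraic, and each has $d$ more unknowns than equations. $\square$

**Remark 6.8.** The examples also show that no two of the properties of $k$-stability coincide. Without semialgebraicity, our results determine the least sufficient order only for $d\in\{0,1,3,7\}$. For the other values of $d$ they show that it is either $d$ or $d+1$, and we do not know which.
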